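# A SHORT PROOF OF ROCKAFELLAR'S SUM THEOREM IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Throughout, $X$ is a real Banach space, $X^*$ is its dual, and $\langle x,x^*\rangle$ is the value of $x^*$ at $x$. A multivalued mapping $T\colon X\to X^*$ has *graph* $G(T)=\{(x,x^*)\mid x^*\in T(x)\}$ and *effective domain* $D(T)=\{x\mid T(x)\neq\varnothing\}$. A pair $(x,x^*)$ is *monotonically related* to $T$ if

$$\langle u-x,\ u^*-x^*\rangle\ge 0\quad\text{for all }(u,u^*)\in G(T). \tag{1.1}$$

The operator $T$ is *monotone* if every pair in $G(T)$ satisfies (1.1), and *maximal monotone* if, in addition, no other pair does. It is *locally bounded* at a point $x\in X$ if the sets $T(u)$, for $u$ in some neighborhood of $x$, lie in a single bounded subset of $X^*$.

The pointwise sum of two maximal monotone operators is monotone, but it may fail to be maximal. The basic positive result is the following [12, Theorem 1].

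**THEOREM 1 (Rockafellar).** *The sum of two maximal monotone operators $T_1,T_2$ on a reflexive space $X$ is maximal monotone in each of these cases:*

(a) *$D(T_1)$ meets $\operatorname{int}D(T_2)$;*

(b) *$T_2$ is locally bounded at some point of $\operatorname{cl}D(T_1)\cap\operatorname{cl}D(T_2)$.*

According to recent counterexamples of Yang [18], simplified by Boţ [3], reflexivity cannot be omitted.

The proof in [12] renorms $X$, draws on Browder's theory of single-valued perturbations [5] and on the local boundedness theorem [11], and passes from bounded to unbounded domains by truncation. Brezis, Crandall and Pazy [4] instead replace one operator by its Yosida approximation. This too calls for a renorming and a preliminary perturbation theorem. Simons [13] eliminated renorming theorems and fixed points by a minimax method.

The shortest proofs we know use Fitzpatrick's representation of monotone operators by convex functions [7]. They are due to Penot [9], Zălinescu [19], Simons and Zălinescu [16] and Borwein [2]. In outline, one forms a partial infimal convolution of two representing functions, computes its conjugate by a Fenchel or Attouch–Brezis duality theorem, and uses duality again to obtain maximality. Voisei [17] has a brief variant for case (a). It uses Fenchel duality twice and a truncation, and it quotes both the representability of the sum and a maximality criterion for representable operators.

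Our aim is to show that no auxiliary sum theorem is needed, either for operators or for convex functions. It is enough to apply Minty's theorem, in the elementary form of Proposition 1 below, to the *single* operator $T_1\times T_2$, after giving $X\times X$ the norm

$$\|(x,y)\|_n=\|x\|+n\|x-y\|. \tag{1.2}$$

One inequality and one cancellation then settle case (a). The argument uses no representing functions, duality theorems, smooth norms, resolvents, truncations or local boundedness theorem. All facts about monotone operators are proved here, including Proposition 1 and the reduction of (b) to (a). We assume only the Hahn–Banach theorem, the uniform boundedness principle, and the weak\* compactness of closed balls in a dual space.

The same argument gives the theorem under a weaker hypothesis of Attouch–Brezis type. This extension is also known; see [1], [6], [14], [16].

**THEOREM 2.** *Let $T_1,T_2$ be maximal monotone operators on a reflexive space $X$. If the convex cone generated by $D(T_2)-D(T_1)$ is a closed linear subspace of $X$, then $T_1+T_2$ is maximal monotone.*

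Several ingredients are borrowed. The results of §2 are known. Treating a sum as a product restricted to the diagonal is a standard device, associated with Pierra [10], and the unsquared term in (1.2) is modeled on exact penalties in optimization. The plan of solving approximate problems, bounding one dual variable and passing to the limit is that of [4], which is the closest precedent for §3. For the use of uniform boundedness in that plan, compare [1]. What we have not found in the literature is the use of the norm (1.2) and the resulting estimate (3.6), which makes the passage to the limit immediate.

**2. Preliminary results.** The first proposition says that $0$ lies in the range of $T+J$, where $J$ is the duality mapping. It goes back to Minty [8] in Hilbert space, and to Browder [5] and Rockafellar [12] for suitably normed reflexive spaces. We need it for an arbitrary norm. The proof is that of Simons [14, §10] and Simons and Zălinescu [15], written as a single separation.

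**PROPOSITION 1.** *If $T$ is a maximal monotone operator on a reflexive Banach space $E$, then some $(z,z^*)\in G(T)$ satisfies*

$$\|z^*\|=\|z\|,\qquad \langle z,z^*\rangle=-\|z\|^2. \tag{2.1}$$

**Proof.** Put $h(u,u^*)=\tfrac12\|u\|^2+\tfrac12\|u^*\|^2$, so that

$$h(u,u^*)+\langle u,u^*\rangle\ \ge\ \tfrac12(\|u\|-\|u^*\|)^2\ \ge\ 0. \tag{2.2}$$

Let $C\subset E\times E^*\times\mathbb R$ be the convex hull of the points $(u,u^*,\langle u,u^*\rangle)$ with $(u,u^*)\in G(T)$. It is nonempty because $T$ is maximal. For a convex combination $(u,u^*,t)=\sum_i\lambda_i(u_i,u_i^*,\langle u_i,u_i^*\rangle)$ of such points, monotonicity gives

$$t-\langle u,u^*\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle u_i-u_j,\ u_i^*-u_j^*\rangle\ge0.$$

By (2.2), $C$ is therefore disjoint from the open convex set $W=\{(u,u^*,t)\mid t<-h(u,u^*)\}$, and a closed hyperplane separates the two sets. Since $W$ projects onto $E\times E^*$, the hyperplane is not vertical. It is thus the graph of a continuous affine function, with $W$ below it and $C$ on or above it. By reflexivity, this means that there are $z\in E$, $z^*\in E^*$ and $\gamma\in\mathbb R$ with

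$$\langle u,z^*\rangle+\langle z,u^*\rangle+\gamma\ge-h(u,u^*)\quad\text{on }E\times E^*, \tag{2.3}$$

$$\langle u,z^*\rangle+\langle z,u^*\rangle+\gamma\le\langle u,u^*\rangle\quad\text{on }G(T). \tag{2.4}$$

From (2.3),

$$\gamma\ge\sup_u\{-\langle u,z^*\rangle-\tfrac12\|u\|^2\}+\sup_{u^*}\{-\langle z,u^*\rangle-\tfrac12\|u^*\|^2\}=h(z,z^*).$$

Hence (2.4) and (2.2) give

$$\langle u-z,\ u^*-z^*\rangle\ \ge\ h(z,z^*)+\langle z,z^*\rangle\ \ge\ 0\quad\text{on }G(T).$$

By maximality, $(z,z^*)\in G(T)$. Taking $(u,u^*)=(z,z^*)$ now shows that $h(z,z^*)+\langle z,z^*\rangle=0$, and (2.1) follows from (2.2). ∎

We identify the dual of $X\times X$ with $X^*\times X^*$ through the pairing $\langle x,x^*\rangle+\langle y,y^*\rangle$.

**PROPOSITION 2.** *If $T_1$ and $T_2$ are maximal monotone on $X$, then $T_1\times T_2\colon(x,y)\mapsto T_1(x)\times T_2(y)$ is maximal monotone on $X\times X$.*

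**Proof.** Monotonicity is clear. Suppose that

$$\langle a-x,\ a^*-x^*\rangle+\langle b-y,\ b^*-y^*\rangle\ge0 \tag{2.5}$$

for all $(a,a^*)\in G(T_1)$ and $(b,b^*)\in G(T_2)$. If $x^*\notin T_1(x)$, we can fix $(a,a^*)$ so that the first term is negative. The second term is then strictly positive on all of $G(T_2)$. Thus $(y,y^*)\in G(T_2)$, and the choice $(b,b^*)=(y,y^*)$ gives a contradiction. So $x^*\in T_1(x)$, and by symmetry $y^*\in T_2(y)$. ∎

The last proposition is needed only for case (b). It is contained in [11], but it also follows directly from Proposition 1.

**PROPOSITION 3.** *Let $T$ be maximal monotone on a reflexive space $X$. If $T$ is locally bounded at $x\in\operatorname{cl}D(T)$, then $x\in\operatorname{int}D(T)$.*

**Proof.** Choose $\delta>0$ so that $T$ is bounded on the ball of radius $5\delta$ about $x$, and choose $(b,b^*)\in G(T)$ with $\|b-x\|<\delta$. We show that every $w$ with $\|w-x\|<\delta$ lies in $D(T)$. After a translation, $w=0$. Then $\|b\|<2\delta$, and $T$ is bounded on $\{u\mid\|u\|\le4\delta\}$.

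Proposition 1, applied to $n^{-1}T$ for $n=1,2,\dots$, provides $(z_n,z_n^*)\in G(T)$ with $\|z_n^*\|=n\|z_n\|$ and $\langle z_n,z_n^*\rangle=-n\|z_n\|^2$. By monotonicity,

$$0\le\langle z_n-b,\ z_n^*-b^*\rangle\le-n\|z_n\|\bigl(\|z_n\|-\|b\|\bigr)+\|b^*\|\bigl(\|z_n\|+\|b\|\bigr).$$

If $\|z_n\|>4\delta$, then $\|b\|<\frac12\|z_n\|$, and this inequality gives $4\delta n<n\|z_n\|\le3\|b^*\|$. Hence $\|z_n\|\le4\delta$ for all large $n$. The sequence $(z_n^*)$ is therefore bounded, and $\|z_n\|=\|z_n^*\|/n\to0$.

Let $z^*$ be a weak\* cluster point of $(z_n^*)$. For each $(u,u^*)\in G(T)$ we have $\langle u,u^*-z_n^*\rangle\ge\langle z_n,u^*-z_n^*\rangle\to0$, so $\langle u,u^*-z^*\rangle\ge0$. By maximality, $z^*\in T(0)$. ∎

**3. Proofs of the main results.**

**Proof of Theorem 1.** In case (b), Proposition 3 shows that the open set $\operatorname{int}D(T_2)$ meets $\operatorname{cl}D(T_1)$, and hence meets $D(T_1)$. We may therefore assume (a), which makes $D(T_2)-D(T_1)$ a neighborhood of $0$.

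Let $(v,v^*)$ be monotonically related to $T_1+T_2$. Replacing $T_1$ by $T_1(\cdot+v)-v^*$ and $T_2$ by $T_2(\cdot+v)$ leaves $D(T_2)-D(T_1)$ unchanged, so we may take $(v,v^*)=(0,0)$. Then

$$\langle x,\ x^*+y^*\rangle\ge0\quad\text{whenever }x^*\in T_1(x),\ y^*\in T_2(x), \tag{3.1}$$

and we must show that $0\in T_1(0)+T_2(0)$.

For $n=1,2,\dots$, the norm (1.2) is equivalent to the product norm, so it makes $X\times X$ a reflexive Banach space. Propositions 1 and 2 give $(x_n,x_n^*)\in G(T_1)$ and $(y_n,y_n^*)\in G(T_2)$ such that, with

$$r_n=\|x_n\|+n\|x_n-y_n\|, \tag{3.2}$$

the functional $(x_n^*,y_n^*)$ has dual norm $r_n$ and

$$\langle x_n,x_n^*\rangle+\langle y_n,y_n^*\rangle=-r_n^2. \tag{3.3}$$

We have

$$\|x_n\|\le r_n,\qquad\|y_n\|\le r_n,\qquad\|x_n^*+y_n^*\|\le r_n. \tag{3.4}$$

The first two bounds come from (3.2). The third comes from evaluating the functional at the points $(u,u)$, for which $\|(u,u)\|_n=\|u\|$.

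Let $(a,a^*)\in G(T_1)$ and $(b,b^*)\in G(T_2)$. By monotonicity and (3.3),

$$\begin{aligned}0&\le\langle a-x_n,\ a^*-x_n^*\rangle+\langle b-y_n,\ b^*-y_n^*\rangle\\&=\langle a,a^*\rangle+\langle b,b^*\rangle-\langle b-a,y_n^*\rangle-\langle a,x_n^*+y_n^*\rangle-\langle x_n,a^*\rangle-\langle y_n,b^*\rangle-r_n^2.\end{aligned}$$

With $c=\|a\|+\|a^*\|+\|b^*\|$, the bounds (3.4) turn this into

$$\langle b-a,\ y_n^*\rangle\le\langle a,a^*\rangle+\langle b,b^*\rangle+cr_n-r_n^2. \tag{3.5}$$

Since $cr_n-r_n^2\le c^2/4$, we get $\sup_n\langle u,y_n^*\rangle<\infty$ for every $u\in D(T_2)-D(T_1)$, and hence for every $u\in X$. By the uniform boundedness principle, there is a constant $K$ with $\|y_n^*\|\le K$ for all $n$.

We claim that

$$r_n\le K/n. \tag{3.6}$$

If $x_n=y_n$, then (3.1) and (3.3) force $r_n=0$. If $x_n\ne y_n$, use (3.2)–(3.4) to write

$$\begin{aligned}r_n\|x_n\|+nr_n\|x_n-y_n\|=r_n^2&=-\langle x_n,\ x_n^*+y_n^*\rangle+\langle x_n-y_n,\ y_n^*\rangle\\&\le r_n\|x_n\|+K\|x_n-y_n\|.\end{aligned} \tag{3.7}$$

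Cancelling $r_n\|x_n\|$ and dividing by $\|x_n-y_n\|$ gives (3.6).

Finally, let $y^*$ be a weak\* cluster point of $(y_n^*)$. Since $r_n\to0$, (3.5) yields

$$\langle a,\ a^*+y^*\rangle+\langle b,\ b^*-y^*\rangle\ge0\quad\text{for all }(a,a^*)\in G(T_1),\ (b,b^*)\in G(T_2). \tag{3.8}$$

By Proposition 2, $-y^*\in T_1(0)$ and $y^*\in T_2(0)$. Thus $0\in T_1(0)+T_2(0)$. ∎

**Proof of Theorem 2.** Let $L$ be the closed subspace in the hypothesis. The derivation of (3.1)–(3.5) used no assumption on the domains. Every $u\in L$ is a finite nonnegative combination of points of $D(T_2)-D(T_1)$, so (3.5) gives $\sup_n\langle u,y_n^*\rangle<\infty$. By uniform boundedness in the Banach space $L$, the restrictions $y_n^*|_L$ have norms at most some $K$. Since $x_n-y_n\in L$, (3.7) and (3.6) hold as before.

Take a weak\* cluster point of these restrictions in $L^*$, and extend it to some $y^*\in X^*$ by the Hahn–Banach theorem. In (3.5), $y_n^*$ is evaluated only at $b-a\in L$. Hence (3.8) holds, and Proposition 2 again gives $0\in T_1(0)+T_2(0)$. ∎

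**4. Applications.** Two further results of [12] now follow quickly. The first is the finite-dimensional refinement [12, Theorem 2]. Here $\operatorname{ri}$ denotes the interior of a set relative to its affine hull.

**COROLLARY 1.** *If $T_1,T_2$ are maximal monotone on a finite-dimensional space and $\operatorname{ri}D(T_1)$ meets $\operatorname{ri}D(T_2)$, then $T_1+T_2$ is maximal monotone.*

**Proof.** Translate so that both relative interiors contain $0$. The affine hulls of the two domains are then subspaces $L_1$ and $L_2$. The convex cone generated by $D(T_2)-D(T_1)$ lies in $L_1+L_2$. It contains $-D(T_1)$ and $D(T_2)$, and therefore $L_1$ and $L_2$. So it equals the closed subspace $L_1+L_2$, and Theorem 2 applies. ∎

The second is the existence statement that underlies the treatment of variational inequalities in [12, §4]. The argument is that of [12, Proposition 2], with our Proposition 1 supplying the approximate solutions.

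**COROLLARY 2.** *Let $X$ be reflexive, let $T_1,T_2$ satisfy the hypotheses of Theorem 1 or Theorem 2, and put $S=T_1+T_2$. Assume that, for some $\alpha>0$, every $(x,x^*)\in G(S)$ with $\|x\|>\alpha$ has $\langle x,x^*\rangle\ge0$. Then $0\in S(z)$ for some $z\in X$.*

**Proof.** Since $S$ is maximal monotone, Proposition 1 applies to $nS$. It gives $(z_n,z_n^*)\in G(S)$ with $\|z_n^*\|=\|z_n\|/n$ and $\langle z_n,z_n^*\rangle=-\|z_n\|^2/n$. The assumption forces $\|z_n\|\le\alpha$, so $\|z_n^*\|\to0$. Let $z$ be a weak cluster point of $(z_n)$. For $(u,u^*)\in G(S)$ we have $\langle u-z_n,u^*\rangle\ge\langle u-z_n,z_n^*\rangle\to0$, so $\langle u-z,u^*\rangle\ge0$. By maximality, $0\in S(z)$. ∎
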